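# Electing Committees of Peers That Decide Almost as Well as a Referendum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study committees that decide binary issues by majority. We assume that the voters are also the candidates, and that each voter ranks all voters by the number of issues on which she disagrees with them. An election rule sees only these rankings. We give a deterministic, committee monotone, polynomial-time rule whose size-$k$ committee makes decisions of social cost at most $1+O(\sqrt{\log^3(2k)/k})$ times the cost of deciding every issue by referendum, for any numbers of voters and issues. Every deterministic rule loses a factor of $1+\Omega(\sqrt{\log k/k})$ in the worst case. In contrast, the representation guarantees of degressive, linear and regressive Phragmén rules force a factor of at least 2, in the worst case over societies and approval radii.

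## 1 Introduction

Suppose that a society elects $k$ of its members, who will then settle a long list of yes/no questions by majority. The election rule does not know these questions. It only learns whom each voter considers closer to her own views. This is the voting committee model of Skowron [12] and of Jaworski and Skowron [7], in which a committee is judged by its decisions.

The model lets us ask which kind of proportionality a parliament should have. A cohesive majority with a proportional share of the seats wins every vote, which is a traditional reason for giving minorities extra seats. Jaworski and Skowron [8] defined the $\alpha$- and $\beta$-Phragmén rules, which range from such degressive proportionality to its regressive opposite. They proved guarantees on the number of representatives of a group, and compared the decisions of the elected committees by simulations on a line. Linear proportionality gave the most satisfying decisions on average in their main experiments. This leaves a basic question. Can any deterministic election guarantee decisions nearly as good as those the voters would make themselves?

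A lottery can do so in expectation. Meir, Sandomirskiy and Tennenholtz [10] showed that *sortition*, the choice of a uniformly random committee, has worst-case expected cost $1+\Theta(1/\sqrt k)$ times the optimum. Thus every society has a good committee. An election, however, must find a single committee that is good for all societies consistent with the ballots. Rankings typically cost a constant factor, which is at least 3 for deterministic single-winner rules in metric spaces [1]. Elections among peers were studied by Cembrano and Shahkarami [3], on a line and with costs given by distances to the committee members. To our knowledge, no deterministic rule based on rankings was known whose decisions approach optimality as $k$ grows.

### 1.1 Our Contribution

As in [3, 10], the candidates are the voters. Some assumption of this kind is necessary, since otherwise all candidates might disagree with the electorate. We assume complete and sincere rankings, and put no restriction on the opinions. Let
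$$\varepsilon_k=\sqrt{\log^3(2k)/k}.$$

1. We introduce the Mirror Rule, whose decisions cost at most $1+O(\varepsilon_k)$ times the optimum (Theorem 1). This follows from a geometric theorem. Given only the distance rankings of $n$ points in a Euclidean space of any dimension, one can select $k$ of them whose mean is within $O(\varepsilon_k)$ standard deviations of the overall mean.
2. Every deterministic rule loses a factor of $1+\Omega(\sqrt{\log k/k})$ (Theorem 2). Hence our excess cost is optimal up to a factor of $O(\log k)$, and elections are slightly worse than sortition. On the other hand, rankings can correct the bias that arises when voters volunteer independently, with unknown probabilities of at least $2k/n$ (Theorem 3).
3. Every PJR degree that gives nearly unanimous groups a majority of the seats forces a factor of 2, for a worst-case approval radius (Theorem 4). This covers all $\alpha/\beta$-Phragmén rules. Moreover, a continuous seat law for parties can give asymptotically optimal decisions only if it is linear for parties with at most half of the votes (Proposition 2).

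We borrow several tools. Repeated halving is standard in discrepancy theory [9] and in kernel thinning [4], which uses numerical kernel values. Rings defined by ranks appear in ordinal clustering [2], and we derandomize with pessimistic estimators [11]. The main new step is Lemma 2, which controls all distance matrices consistent with the rankings through polynomially many test matrices.

## 2 Preliminaries

Let $V$ be a set of $n$ voters. A *configuration* $x$ assigns a point $x_v\in\mathbb R^p$ to each voter, for some $p$. We write
$$d(u,v)=\|x_u-x_v\|^2,\qquad \bar x_S=\frac1{|S|}\sum_{v\in S}x_v,\qquad \sigma^2=\frac1n\sum_{v\in V}\|x_v-\bar x_V\|^2 .$$
A *society* is a configuration in $\{0,1\}^p$. Its coordinates are the *issues*, and $d(u,v)$ counts the issues on which $u$ and $v$ disagree.

A *profile* gives each voter a linear order of $V$. A configuration is *consistent* with a profile if $d(u,\cdot)$ is non-decreasing along the ranking of $u$, for every $u$. A *rule* maps a profile and a number $k\le n$ to a committee $W\subseteq V$ of size $k$. It is *committee monotone* if its committee of size $k$ is always contained in its committee of size $k+1$.

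The committee decides each issue by majority. Our results hold however tied votes are resolved. Let $\mathrm{cost}(W)$ be the average number of decisions with which a voter disagrees. The least cost of any list of decisions, $\mathrm{opt}$, is attained by a referendum on every issue.

**Definition 1.** The *distortion* of a rule for size $k$ is the supremum of $\mathrm{cost}(W)/\mathrm{opt}$ over all non-unanimous societies and all profiles consistent with them, where $W$ is the elected committee.

**Definition 2.** Given a profile, the *mirror error* $\eta(W)$ is the least $\eta\ge0$ such that $\|\bar x_W-\bar x_V\|\le\eta\sigma$ for every consistent configuration, in every dimension.

**Lemma 1.** *In every consistent society, $\mathrm{cost}(W)\le(1+3\eta+4\eta^2)\,\mathrm{opt}$, where $\eta=\eta(W)$.*

*Proof.* Negating an issue preserves distances, so assume that each issue $j$ is supported by a fraction $\mu_j\le 1/2$ of the voters. Then $\mathrm{opt}=\sum_j\mu_j\ge\sum_j\mu_j(1-\mu_j)=\sigma^2$.

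Let $J$ be the set of issues that $W$ accepts, and let $g_j=1/2-\mu_j$. For $j\in J$, the $j$-th coordinate of $\bar x_W-\bar x_V$ is at least $g_j$. Hence $\sum_{J}g_j^2\le\eta^2\mathrm{opt}$. Since $\sum_j\mu_j^2\le\mathrm{opt}/2$, the Cauchy–Schwarz inequality gives
$$\mathrm{cost}(W)-\mathrm{opt}=\sum_{j\in J}2g_j=\sum_{j\in J}(4g_j^2+4g_j\mu_j)\le(4\eta^2+2\sqrt2\,\eta)\,\mathrm{opt}.\qquad\square$$

All constants hidden in asymptotic notation are absolute, unless stated otherwise. For a matrix, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_1$ is the sum of the absolute values of the entries.

## 3 The Mirror Rule

The rule repeatedly splits a group of voters into two halves with nearly the same mean opinion. We first describe one split. Fix $U\subseteq V$ of size $N=2^L$, with $L\geq1$, and restrict the rankings of its members to $U$.

**Test matrices.** For $j=0,\dots,L$, cut each ranking into consecutive *segments* of length $2^j$. Define two linear operators on matrices $h\in\mathbb R^{U\times U}$:

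- $(R_jh)(u,v)$ is the average of $h(u,v')$ over all $v'$ in the segment of $u$'s ranking that contains $v$;
- $(C_jh)(u,v)$ is the average of $h(u',v)$ over all $u'$ in the segment of $v$'s ranking that contains $u$.

Let $T_j=R_jC_j$ and $P_j=T_0T_1\cdots T_j$. Note that $P_0$ is the identity. Let $E_{uv}$ be the matrix with 1 in position $(u,v)$ and 0 elsewhere. The *test matrices* are the $(L+1)N^2$ matrices
$$B_{juv}=2^jP_jE_{uv}.$$

**Splitting.** Pair the members of $U$ in a fixed way as $(a_i,b_i)$, for $i\le N/2$. For $z\in\mathbb R^{N/2}$, let $Mz\in\mathbb R^U$ have entry $z_i$ at $a_i$ and entry $-z_i$ at $b_i$. A sign vector $z$ splits $U$ into two halves according to the signs of $Mz$.

For a matrix $B$, let $B^\circ$ be $\frac1{16}M^{\top}(B+B^{\top})M$ with its diagonal set to zero. Define
$$\Phi(z)=\sum_{j,u,v}2\cosh\big(z^{\top}B_{juv}^\circ z\big).$$
Let $\Phi_i(z_1,\dots,z_i)$ be the expectation of $\Phi$ when the remaining coordinates are independent standard Gaussians. The *splitting procedure* fixes $z_1,z_2,\ldots\in\{-1,1\}$ in turn. In step $i$ it computes both possible values of $\Phi_i$ to within $1/N$, and takes a sign with the smaller estimate.

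**The rule.** The Mirror Rule has three steps.

1. Choose a Borda winner $c$. Write $n=n_1+\dots+n_r$, where $n_1\le\dots\le n_r$ are powers of two and each of $1,2,4,\dots,n_r$ occurs once or twice. To do so, take the longest sum $1+2+4+\cdots$ not exceeding $n$, and add the binary expansion of the remainder. Cut the ranking of $c$, starting from its bottom, into consecutive *rings* $V_1,\dots,V_r$ of these sizes. Put $\rho_i=n_i/n$.
2. Turn each ring into a list. Split it, list the two halves recursively, and concatenate the two lists.
3. Treat the rings as parties and apply Phragmén's sequential rule. That is, give the $t$-th member of the list of $V_i$ the time $t/\rho_i$, and elect the $k$ voters with the earliest times. Break ties by the index of the ring.

**Example 1.** For $n=10$ the rings have sizes $1,1,2,2,4$. The four voters ranked highest by $c$ receive the times $2.5$, $5$, $7.5$ and $10$, in the order found in step 2. Each ring of size two receives the times $5$ and $10$. For $k=4$ the rule elects one half of each of these three rings. ⊣

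## 4 Distortion of the Mirror Rule

**Theorem 1.** *The Mirror Rule is deterministic and committee monotone, and runs in polynomial time. For every profile and every $k\le n$, its committee satisfies $\eta(W)=O(\varepsilon_k)$. Consequently, its distortion is $1+O(\varepsilon_k)$.*

For one fixed configuration, a random sample of size $k$ estimates the mean with root-mean-square error at most $\sigma/\sqrt k$. Theorem 1 nearly matches this for all consistent configurations at once.

Call a configuration of $U$ *admissible* if it has diameter at most 1 and is consistent with the rankings restricted to $U$. For $s\in\mathbb R^U$ with zero sum, let
$$|s|_U=\sup\Big\{\big\|\textstyle\sum_{v\in U}s_vx_v\big\| : x\text{ is admissible}\Big\}.$$
This is a seminorm. If $s$ is supported on $U'\subseteq U$, then $|s|_U\le|s|_{U'}$.

**Lemma 2.** *Every test matrix has Frobenius norm at most 1. The matrix $d$ of every admissible configuration is a linear combination of test matrices whose coefficients have total absolute value at most $4N(L+1)$.*

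*Proof.* Each of $R_j$ and $C_j$ averages over the cells of a partition of $U\times U$. Hence neither increases $\|\cdot\|_F$ or $\|\cdot\|_1$.

The matrix $C_jE_{uv}$ has $2^j$ nonzero entries. They equal $2^{-j}$ and lie in distinct rows, and $R_j$ spreads each of them over $2^j$ positions of its row. Thus $T_jE_{uv}$ has $4^j$ nonzero entries, each equal to $4^{-j}$. Its Frobenius norm is $2^{-j}$, which proves the first claim.

Now let $d$ come from an admissible configuration. Row $u$ of $d$ is monotone along $u$'s ranking and has values in $[0,1]$, so the ranges of its values on the segments add up to at most 1. Each entry differs from the average of its segment by at most the range of that segment. Therefore $\|d-R_jd\|_1\le2^jN$. Since $d$ is symmetric, also $\|d-C_jd\|_1\le2^jN$. Hence
$$\|d-T_jd\|_1\le\|d-R_jd\|_1+\|R_j(d-C_jd)\|_1\le2^{j+1}N.$$
Put $h_j=d-T_{j+1}d$ for $j<L$, and $h_L=d$. Then $\|h_j\|_1\le2^{j+2}N$ for all $j$. For $j<L$ we have $P_jh_j=P_jd-P_{j+1}d$, so
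$$d=\sum_{j=0}^LP_jh_j=\sum_{j=0}^L\sum_{u,v}2^{-j}h_j(u,v)\,B_{juv}.$$
For each $j$, the coefficients have total absolute value at most $4N$. $\square$

**Lemma 3.** *The splitting procedure runs in polynomial time, and its output satisfies $|Mz|_U^2=O(NL^2)$. For any pairing and uniformly random signs, $\mathbb E\,|Mz|_U^2=O(NL^2)$.*

*Proof.* Let $z$ be a sign vector, let $s=Mz$, and let $x$ be admissible. As $s$ has zero sum,
$$\Big\|\sum_vs_vx_v\Big\|^2=-\tfrac12s^{\top}ds=\sum_id(a_i,b_i)-4z^{\top}d^\circ z .$$
The map $B\mapsto B^\circ$ is linear, and $|z^\top B^\circ z|\le\ln\Phi(z)$ for every test matrix $B$. By Lemma 2,
$$|Mz|_U^2\le N/2+16N(L+1)\ln\Phi(z).\tag{1}$$

Let $A=\pm B^\circ$ for a test matrix $B$. It is symmetric and has zero diagonal. The operator norm of $M$ is $\sqrt2$, so $\|A\|_F\le1/4$. Let $\lambda_i$ be the eigenvalues of $A$. For a standard Gaussian vector $g$,
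$$\mathbb E\,e^{g^{\top}Ag}=\prod_i(1-2\lambda_i)^{-1/2}\le\exp\sum_i(\lambda_i+2\lambda_i^2)\le e^{1/8}.$$
Thus $\Phi_0\le2e^{1/8}(L+1)N^2$.

Because the diagonal is zero, $z^\top Az$ is affine in each single coordinate. Since $\cosh t\le e^{t^2/2}$, replacing a Gaussian coordinate by a uniform sign does not increase the expectation of $e^{z^\top Az}$. So the average of the two possible values of $\Phi_i$ is at most $\Phi_{i-1}$.

Each of the $N/2$ steps loses at most $2/N$ through rounding, so the procedure ends with $\Phi(z)\le\Phi_0+1$. For random signs, $\mathbb E\ln\Phi\le\ln\mathbb E\Phi\le\ln\Phi_0$. Both bounds now follow from (1).

Finally, each $\Phi_i$ is a sum of polynomially many terms
$$\mathbb E\,e^{g^\top A'g+w^\top g+t}=\det(I-2A')^{-1/2}\exp\big(t+\tfrac12w^\top(I-2A')^{-1}w\big).$$
Here $\|A'\|_F\le1/4$, the data are rationals of polynomial length, and the exponent is $O(N)$. These terms can be evaluated to the required precision in polynomial time. $\square$

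For $Q\subseteq U$, let $\mathrm{dev}_U(Q)=\mathbf 1_Q-\frac{|Q|}{|U|}\mathbf 1_U$.

**Lemma 4.** *Let $U$ be a ring and let $1\le t\le|U|$. If $Q$ consists of the first $t$ members of its list, then $|\mathrm{dev}_U(Q)|_U^2=O(t\log^2(2t))$. The same bound holds in expectation for a uniformly random $t$-subset $Q$.*

*Proof.* Call the sets that occur in the recursion *cells*. Let $X$ be a cell of size $2^i$, obtained by splitting $X'$ with signs $z$. Then
$$2^{-i}\mathbf 1_X-2^{-i-1}\mathbf 1_{X'}=\pm2^{-i-1}Mz.$$
By Lemma 3, this vector has seminorm $O((i+1)2^{-i/2})$. Summing along the chain of cells from $X$ to $U$ gives
$$|\mathrm{dev}_U(X)|_U\le2^i\sum_{j\ge i}O\big((j+1)2^{-j/2}\big)=O\big((i+1)2^{i/2}\big).$$
A prefix of length $t$ is a disjoint union of cells of distinct sizes $2^i\le t$. The triangle inequality gives the first claim.

If every split uses a uniformly random pairing and uniformly random signs, then the list is uniformly random. The same argument applies to the seminorm $(\mathbb E|\cdot|_U^2)^{1/2}$. $\square$

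So far we have measured errors against the diameter, which a few outliers can make much larger than $\sigma$. The rings remove this problem.

**Lemma 5.** *Let $W$ be any size-$k$ committee and let $\tau\in\mathbb R$. Put*
$$k_i=|W\cap V_i|,\qquad\zeta_i=|\mathrm{dev}_{V_i}(W\cap V_i)|_{V_i},\qquad Z_i=\frac{\zeta_i^2+(k_i-\tau\rho_i)^2}{\rho_i}.$$
*Then $k\,\eta(W)\le22\,(\sum_iZ_i)^{1/2}$.*

*Proof.* Take a consistent configuration, translated so that $\bar x_V=0$. As $c$ is a Borda winner, there are at least $n^2/2$ pairs $(v,u)$ such that $v$ ranks $c$ at least as high as $u$. For each such pair,
$$\|x_c\|\le\|x_v\|+\|x_u-x_v\|\le2\|x_v\|+\|x_u\|.$$
The right-hand side sums to at most $3n^2\sigma$ over all pairs. So $\|x_c\|\le6\sigma$, and $\sum_vd(c,v)\le37n\sigma^2$.

Let $D_i=\max_{v\in V_i}d(c,v)$. Since $n_1=1$, we have $n_1D_1\le\sum_vd(c,v)$. For $i>1$ we have $n_i\le2n_{i-1}$, and $c$ ranks $V_{i-1}$ below $V_i$. Hence $n_iD_i\le2\sum_{v\in V_{i-1}}d(c,v)$. The diameter $\Delta_i$ of $V_i$ satisfies $\Delta_i^2\le4D_i$, so
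$$\sum_i\rho_i\Delta_i^2\le4\cdot3\cdot37\,\sigma^2=444\,\sigma^2.$$
By convexity, $\sum_i\rho_i\|\bar x_{V_i}\|^2\le\sigma^2$.

Since $\sum_i\rho_i\bar x_{V_i}=0$,
$$k\bar x_W=\sum_i\sum_{w\in W\cap V_i}(x_w-\bar x_{V_i})+\sum_i(k_i-\tau\rho_i)\bar x_{V_i}.$$
The norm of this vector is at most $\sum_i(\zeta_i\Delta_i+|k_i-\tau\rho_i|\,\|\bar x_{V_i}\|)$. By Cauchy–Schwarz, this is at most $\sqrt{445}\,\sigma\,(\sum_iZ_i)^{1/2}$. $\square$

*Proof of Theorem 1.* The rule performs fewer than $n$ splits, and it orders the voters independently of $k$. So it runs in polynomial time and is committee monotone.

Let $\tau\le n$ be the time of the last elected voter. Then $\tau\rho_i-1\le k_i\le\tau\rho_i$ for all $i$. The largest ring has $\rho_r>1/4$, so $\tau\le4(k+1)\le8k$.

If $k_i=0$, then $\zeta_i=0$. Otherwise $\rho_i\ge1/(8k)$, and there are $O(\log(2k))$ such rings. For each of them, Lemma 4 gives $\zeta_i^2/\rho_i=O(k\log^2(2k))$. The ring sizes are powers of two, each used at most twice, so
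$$\sum_i\frac{(k_i-\tau\rho_i)^2}{\rho_i}\le\tau\sum_i\min\Big(\tau\rho_i,\frac1{\tau\rho_i}\Big)\le8\tau.$$
Therefore $\sum_iZ_i=O(k\log^3(2k))$, and Lemma 5 gives $\eta(W)=O(\varepsilon_k)$. As $\varepsilon_k$ is bounded, Lemma 1 gives the bound on the distortion. $\square$

The same committee can also protect minorities, if it changes its internal procedure.

**Corollary 1.** *Suppose that each issue is decided by a uniformly random member of the Mirror committee. Then a group of $\gamma n$ voters with identical opinions agrees, in expectation, with at least a $\gamma-O(\varepsilon_k)$ fraction of the decisions.*

*Proof.* If a random member of $V$ decided, the group would agree with at least $\gamma p$ decisions in expectation. Replacing $V$ by $W$ changes this number by at most $\|\bar x_W-\bar x_V\|_1\le\sqrt p\,\eta(W)\sigma\le p\,\eta(W)/2$. $\square$

## 5 Comparing Elections and Sortition

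### 5.1 A Lower Bound for Deterministic Rules

The bound $1+O(1/\sqrt k)$ for sortition has no logarithmic factor. For elections such a factor is unavoidable.

**Theorem 2.** *For every sufficiently large $k$ there is a profile with the following property. For each size-$k$ committee $W$, some consistent society has $\mathrm{cost}(W)/\mathrm{opt}\ge1+\Omega(\sqrt{\log k/k})$. Hence every deterministic rule has distortion $1+\Omega(\sqrt{\log k/k})$.*

We build many groups, in each of which any committee has a small sampling error. The rankings leave enough freedom to make these errors point in common directions. The group sizes are suggested by the criterion of Giné and Zinn [5] for empirical processes indexed by Lipschitz functions. We turn vectors into issues by hyperplane rounding [6].

*Proof.* Identify an issue with its set of supporters. We may give issues nonnegative real weights. Indeed, consistency with a fixed profile defines a rational polyhedral cone of weight vectors. Both $\mathrm{opt}$ and $\mathrm{cost}(W)$, with ties resolved optimally, are linear in the weights. Rational points are dense in the cone, and after scaling they are realized by repeating issues.

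**The profile.** Let $q$ be a large prime. For each integer $i$ with $q^{1.8}\le i\le q^2/2$, create a group $G_i$ of $m_i=\lceil q^4/i^2\rceil$ voters. Then $m_i=O(q^{0.4})$, and
$$n=\Theta(q^{2.2}),\qquad\sum_i\sqrt{m_i}=\Theta(q^2\log q),\qquad\kappa:=\frac n{\sum_ii\,m_i}=\Theta\Big(\frac1{q^{1.8}\log q}\Big).$$
By Bertrand's postulate we can choose $q$ so that $2k\le n=O(k)$.

Identify the indices $i$ with distinct points of the affine plane over $\mathbb F_q$. This plane has $q(q+1)$ lines, each point lies on $q+1$ lines, and any two points lie on exactly one common line.

For each $i$ and each line $\ell\ni i$, we choose a function $\chi_{i\ell}:G_i\to[-2,2]$ with zero sum. Write $\chi_{i\ell}(S)=\sum_{v\in S}\chi_{i\ell}(v)$ and $t^+=\max(t,0)$. We require that for all $S\subseteq G_i$,
$$\frac1{q+1}\sum_{\ell\ni i}\chi_{i\ell}(S)^+\ge\frac{\omega_i(S)}{50},\qquad\text{where }\omega_i(S)=\sqrt{|S|(1-|S|/m_i)}.\tag{2}$$
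To obtain these functions, take independent uniform signs on $G_i$ and subtract their mean. Then $\chi_{i\ell}(S)$ is a linear combination of independent signs, with variance $\omega_i(S)^2$ and fourth moment at most $3\omega_i(S)^4$. By symmetry and the Paley–Zygmund inequality, it is at least $\omega_i(S)/2$ with probability at least $3/32$. By Chernoff's bound, (2) fails for a given $S$ with probability $e^{-\Omega(q)}$. There are only $2^{m_i}=e^{o(q)}$ sets $S$, so suitable functions exist.

A voter $u\in G_i$ ranks herself first. Next come the other members $v$ of $G_i$, by decreasing $\sum_{\ell\ni i}\chi_{i\ell}(u)\chi_{i\ell}(v)$. Then come the other groups, by increasing index. Within $G_j$ she ranks by decreasing $\chi_{i\ell}(u)\chi_{j\ell}(v)$, where $\ell$ is the line through $i$ and $j$. Ties are broken in any fixed way.

**Consistent societies.** Take any $\theta_{i\ell}\in\{0,1\}$, any $\psi_i\in[-2,2]$ with $\sum_im_i\psi_i=0$, and any $0<b\le\sqrt{\log k/k}$. Let $e_0,e_*,(e_\ell),(e_{i\ell}),(e_u)$ be orthonormal vectors. For $u\in G_i$, put
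$$y_u=be_0+\sqrt\kappa\Big(\psi_ie_*+\sum_{\ell\ni i}\chi_{i\ell}(u)\big(\theta_{i\ell}e_\ell+(1-\theta_{i\ell})e_{i\ell}\big)\Big)+t_ue_u .$$
Here $t_u\in[0,1]$ makes $y_u$ a unit vector, which is possible because $b^2+4\kappa(q+2)=o(1)$. For distinct $u\in G_i$ and $v\in G_j$,
$$\langle y_u,y_v\rangle=b^2+\kappa\psi_i\psi_j+\kappa\cdot\begin{cases}\sum_{\ell\ni i}\chi_{i\ell}(u)\chi_{i\ell}(v)&\text{if }i=j,\\ \theta_{i\ell}\theta_{j\ell}\chi_{i\ell}(u)\chi_{j\ell}(v)&\text{if }i\ne j\text{ and }i,j\in\ell.\end{cases}\tag{3}$$
All these inner products are $O(q^{-0.8})$ in absolute value.

There are two kinds of issues. The *general issues* have total weight 1 and are distributed as the set $\{u:\langle g,y_u\rangle>0\}$, for a standard Gaussian vector $g$. They contribute $\arccos(\langle y_u,y_v\rangle)/\pi$ to $d(u,v)$. In addition, for each $i$ there is a *group issue* of weight $20\kappa i$, supported exactly by $G_i$. By the definition of $\kappa$, we have $\mathrm{opt}\le21$.

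We check consistency for a voter $u\in G_i$. The function $\arccos(\cdot)/\pi$ is decreasing, and it is 1-Lipschitz on $[-1/2,1/2]$.

- Within each group, her order is correct by (3).
- For two groups other than $G_i$, the inner products differ by at most $16\kappa$. The group issues add at least $20\kappa$ more to her distance from the later group.
- For $G_i$ and another group, the inner products differ by $O(\kappa q)$. The group issues add at least $40\kappa q^{1.8}$ to her distance from the other group, and nothing within $G_i$.

So every such society is consistent with the profile.

**Aligning the errors.** Given $W$, let $W_i=W\cap G_i$ and $\delta_i=|W_i|-km_i/n$. Set $\theta_{i\ell}=1$ exactly when $\chi_{i\ell}(W_i)>0$, and set
$$\psi_i=\operatorname{sign}\delta_i-\sum_j\frac{m_j}n\operatorname{sign}\delta_j.$$
The vector $w=\bar y_W-be_0$ is orthogonal to $e_0$. Its coordinates along $e_*$ and the $e_\ell$ give
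$$\frac{k^2\|w\|^2}\kappa\ge\Big(\sum_i|\delta_i|\Big)^2+\sum_\ell\Big(\sum_{i\in\ell}\chi_{i\ell}(W_i)^+\Big)^2\ge\Big(\sum_i|\delta_i|\Big)^2+\Big(\sum_i\frac{\omega_i(W_i)}{50}\Big)^2 .$$
The last step uses Cauchy–Schwarz over the $q(q+1)$ lines, and then (2).

For each $i$, either $|\delta_i|\ge km_i/(2n)$, or $k/(2n)\le|W_i|/m_i\le3/4$. In both cases $|\delta_i|+\omega_i(W_i)=\Omega(\sqrt{m_i})$. Hence
$$\|w\|^2=\Omega\big(\kappa q^4\log^2q/k^2\big)=\Omega(\log k/k).$$
This bound does not depend on $b$, so we can take $b=\Theta(\sqrt{\log k/k})$ with $\|w\|\ge4b$.

**Wrong decisions.** The margin of a general issue in a set $S$ is $Y_S=\frac1{|S|}\sum_{u\in S}\operatorname{sign}\langle g,y_u\rangle$. Let
$$r_u=\sqrt{\pi/2}\,\operatorname{sign}\langle g,y_u\rangle-\langle g,y_u\rangle.$$
Jointly Gaussian standard variables $X,X'$ with correlation $t$ satisfy $\mathbb E[\operatorname{sign}X\operatorname{sign}X']=\frac2\pi\arcsin t$ and $\mathbb E[X\operatorname{sign}X']=\sqrt{2/\pi}\,t$. Therefore
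$$\mathbb E[r_ur_v]=\arcsin\langle y_u,y_v\rangle-\langle y_u,y_v\rangle.$$
This is $O(1)$ for $u=v$, and $O(q^{-2.4})=O(1/k)$ otherwise. So for $S\in\{V,W\}$, the difference $\sqrt{\pi/2}\,Y_S-\langle g,\bar y_S\rangle$ has second moment $O(1/k)$. The zero-sum conditions on $\chi$ and $\psi$ also give $\|\bar y_V-be_0\|^2\le1/n$.

Let $g_0=\langle g,e_0\rangle$. Since $kb^2\to\infty$, Chebyshev's inequality shows that with probability $1-o(1)$,
$$\big|\sqrt{\pi/2}\,Y_V-bg_0\big|\le b/2\quad\text{and}\quad\big|\sqrt{\pi/2}\,Y_W-bg_0-\langle g,w\rangle\big|\le b/2.$$
The events $1\le g_0\le2$ and $\langle g,w\rangle\le-\|w\|$ are independent and have constant positive probabilities. Thus $Y_V\ge b/3$ and $Y_W<0$ on general issues of total weight $\Omega(1)$. The committee rejects these issues, at an excess cost of $Y_V$ per unit of weight. So $\mathrm{cost}(W)-\mathrm{opt}=\Omega(b)$, while $\mathrm{opt}\le21$. $\square$

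### 5.2 When Only Volunteers Can Serve

Sortition fails if the willingness to serve depends on opinions. Take a single issue supported by $\sqrt n$ voters who always volunteer, while every other voter volunteers with probability $2k/n$. For fixed $k$ and large $n$, a lottery among the volunteers almost always accepts the issue, and its cost ratio is about $\sqrt n$. Rankings allow us to correct such a bias without knowing what causes it.

**Theorem 3.** *Fix a profile of all $n\ge2k$ voters and a number $\delta\in(0,1)$. Suppose that each voter $v$ volunteers independently with an unknown probability $\pi_v\ge2k/n$. Elect $k$ volunteers with the least mirror error. With probability at least $1-\delta-e^{-k/4}$, there are enough volunteers and the committee satisfies $\eta(W)=O(\varepsilon_k/\delta)$.*

*Proof.* We first show that a uniformly random size-$k$ committee has $\mathbb E\,\eta(W)=O(\varepsilon_k)$. Apply Lemma 5 with $\tau=k$. The number $k_i$ has mean $k\rho_i$ and variance at most $k\rho_i$. Given $k_i$, the set $W\cap V_i$ is uniformly random. By Lemma 4, $\mathbb EZ_i=O(k\log^2(2k))$.

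Moreover, $\zeta_i\le k_i$ always holds, so $\mathbb E\sqrt{Z_i}\le3k\sqrt{\rho_i}$. Hence
$$\mathbb E\Big(\sum_iZ_i\Big)^{1/2}\le\Big(\sum_{\rho_i\ge1/k}\mathbb EZ_i\Big)^{1/2}+\sum_{\rho_i<1/k}3k\sqrt{\rho_i}=O(k\varepsilon_k).$$

Now keep each volunteer $v$ independently with probability $2k/(n\pi_v)$. Then every voter is kept independently with probability $2k/n$. By Chernoff's bound, at least $k$ voters are kept with probability at least $1-e^{-k/4}$. Conditioned on this event, a random $k$-subset of the kept voters is a uniformly random $k$-subset of $V$. By Markov's inequality, its mirror error is $O(\varepsilon_k/\delta)$ with probability at least $1-\delta$. The error of the elected committee is no larger. $\square$

For constant $\delta$, Lemma 1 again gives a cost ratio of $1+O(\varepsilon_k)$. The rule in Theorem 3 uses only the profile and the set of volunteers, but we do not claim that it runs in polynomial time.

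## 6 Degressive and Regressive Proportionality in the Voting Committee Model

We now return to approval ballots. Following [8], we fix a radius $\xi$ and let voter $u$ approve $A(u)=\{v:d(u,v)\le\xi\}$. A committee $W$ provides the *PJR degree* $f$ if, for every nonempty $S\subset V$,
$$\Big|W\cap\bigcup_{v\in S}A(v)\Big|\ge\min\Big(\Big|\bigcap_{v\in S}A(v)\Big|,\ \big\lfloor f(|S|/n,k)\big\rfloor\Big).$$
By Theorems 1 and 2 of [8], every $\alpha$- or $\beta$-Phragmén rule, with $\alpha$ or $\beta$ positive and non-increasing, has a PJR degree with $f(\gamma,k)=k$ for all $\gamma<1$ close enough to 1. A much weaker guarantee already conflicts with good decisions, even if all opinions are known.

**Theorem 4.** *Fix $k$, and suppose that $\lfloor f(\gamma,k)\rfloor>k/2$ for all $\gamma<1$ close enough to 1. For every $\delta>0$ there are a society and a radius for which every size-$k$ committee providing the PJR degree $f$ has cost at least $(2-\delta)\,\mathrm{opt}$.*

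*Proof.* Take a set $X$ of $k$ insiders, and $t-1$ issues supported exactly by $X$. For each of the $n-k$ outsiders, add $t$ issues that only she supports. An outsider is at distance $2t-1$ from the insiders and at distance $2t$ from the other outsiders. With $\xi=2t-1$, she approves exactly $X$ and herself.

The unelected outsiders number at least $n-2k$, and all of them approve $X$. The only committee members they approve are insiders. For large $n$, the PJR degree therefore forces $|W\cap X|>k/2$. The insiders then decide every issue, at cost $(2t-1)(1-k/n)$. Rejecting all issues costs at most $t$. Take $n$ and $t$ large. $\square$

In this society each outsider prefers the insiders to everyone but herself. Still, the outsiders would make a better committee, because their minority opinions are unrelated and get outvoted. In particular, for large $k$ the Mirror Rule cannot always provide such a PJR degree.

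Approval ballots also carry too little information, whatever rule is applied to them.

**Proposition 1.** *For every $k$, every deterministic rule that sees only approval ballots has worst-case cost ratio at least 3. This holds even when the ballots describe two equally large parties, with each voter approving exactly her own party.*

*Proof.* Let $W$ be elected on such ballots. Take $t$ issues supported exactly by the first party, and $t-1$ issues supported exactly by $W$. With $\xi=t-1$, this society produces the given ballots. We have $\mathrm{cost}(W)=t/2+(t-1)(1-k/n)$ and $\mathrm{opt}\le t/2+(t-1)k/n$. Let $n$ and $t$ grow. $\square$

Finally, consider *party societies*. These consist of parties of identical voters, with one issue for each set of parties, supported exactly by that set. Let $\phi:(0,1]\to(0,\infty)$ be continuous. A rule *follows the law* $\phi$ if, for all positive rational vote shares $\gamma_i$, the seat shares tend to $\phi(\gamma_i)/\sum_j\phi(\gamma_j)$ as $k\to\infty$, provided that each party has at least $k$ members.

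For example, the degressive square-root law has $\phi(\gamma)=\sqrt\gamma$. For continuous $\beta$, the $\beta$-Phragmén rule with radius 0 follows $\phi(\gamma)=\gamma/\beta(\gamma)$.

**Proposition 2.** *Suppose that a rule follows the law $\phi$, and that its cost ratio on these party societies tends to 1 for all such vote shares. Then $\phi(\gamma)/\gamma$ is constant on $(0,1/2]$.*

*Proof.* A coalition with more than half of the votes must get at least half of the seats in the limit. Otherwise its issue is rejected for all large $k$, which causes a fixed excess cost, while $\mathrm{opt}$ does not depend on $k$.

By continuity, two complementary coalitions with half of the votes each have equal sums of $\phi$, even for real vote shares. Apply this to the shares $(\frac12,a,b,\frac12-a-b)$ and $(\frac12,a+b,\frac12-a-b)$. We get $\phi(a+b)=\phi(a)+\phi(b)$ whenever $a,b>0$ and $a+b<1/2$. A continuous solution of this equation is linear on $(0,1/2]$. $\square$

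## 7 Conclusion

When voters rank all their peers by agreement, a deterministic election can produce a committee whose majority decisions cost only $1+\tilde\Theta(1/\sqrt k)$ times the optimum in the worst case, where the tilde hides logarithmic factors. Linear seat laws are necessary for this in the sense of Proposition 2, which agrees with the main simulations in [8]. The PJR guarantees that Phragmén rules give to cohesive groups are incompatible with it.

The exact power of the logarithm remains open. It would also be useful to know how short the rankings can be before the guarantee is lost.
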